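# The Optimum Confidence Region for Learned Source Coding at Every Test Length

Claude

*Autonomous unpublished manuscript*

***Abstract*—A coder that is trained on $m$ symbols and keeps adapting over $l$ test symbols can be built from a confidence region and a prior on it. This paper asks which region is best under the PAC criterion when the alphabet has more than two letters. For sources with probabilities bounded away from zero, this reduces to minimizing Gaussian channel capacity over input sets of given Gaussian measure. For ternary sources, the usual confidence ellipse is exactly optimum for every ratio $l/m$, once the error probability $P_e$ is below an absolute constant. The redundancy then tends to the capacity of the complex Gaussian channel with peak SNR $(l/m)\ln(1/P_e)$. For larger alphabets and small $P_e$, the ellipsoid is exactly optimum among convex regions, again for every $l/m$. It can be beaten only by leaving out sources very close to the empirical distribution, and we find the largest possible gain up to a constant factor.**

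## I. Introduction

Consider an iid source on $d+1$ letters with unknown distribution $\theta$. From a training sequence $x^m$, a coder forms a distribution $\hat P(\cdot|x^m)$ on test sequences of length $l$. We use ideal codelengths, in nats. The PAC redundancy $a(m,l,P_e)$ is the infimum of all $a$ for which some coder satisfies

$$\sup_{\theta\in\Theta}P\left(D\big(\theta^l\,\|\,\hat P(\cdot|X^m)\big)>a\right)\le P_e .$$

Here $\Theta=\{\theta:\min_j\theta_j\ge\tau\}$ with $0<\tau<1/(d+1)$ fixed, so we are in the CLT regime of [1]. Our lower bounds therefore also hold for the whole simplex.

Frozen coders were analyzed in [1] for binary sources and in [2] for general alphabets. Nearly minimax high-probability rates for estimating $\theta$ in relative entropy appear in [3]. For online learning, Høst-Madsen, Amirani and Santhanam [4] found a link with channel capacity. Let $Z\sim\mathcal N(0,I_d)$, and for $K\subset\mathbb R^d$ put

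$$C(K)=\sup_{X\in K}I(X;X+Z).$$

**Theorem 1** ([4])**.** *For $d=1$ and $l/m$ fixed, $a(m,l,P_e)$ is asymptotically at least $C([-A,A])$, where $A=\sqrt{l/m}\,Q^{-1}(P_e/2)$ and $Q$ is the normal tail function.*

Their coder mixes over a confidence interval. With three or more letters a confidence region also has a shape, and we ask which shape compresses best.

Let $l/m\to r\in(0,\infty)$, and define $z$ and $A$ by

$$P(|Z|>z)=P_e,\qquad A=\sqrt r\,z .$$

In normalized coordinates the usual ellipsoid is the centered ball $B_A$. We prove that for $P_e\le P_0(d)$ and **all** $r$,

$$\lim a(m,l,P_e)=C(B_A)\qquad(d=2),\tag{1}$$

$$0\le C(B_A)-\lim a(m,l,P_e)\le \frac{L\,e^{-z^2/(d-2)}}{(1+A)^d}\qquad(d\ge3).\tag{2}$$

The factor $e^{-z^2/(d-2)}$, which is at most $P_e^{2/(d-2)}$, is sharp. Throughout, $L$ denotes a constant that depends only on $d$ and may change between occurrences. The same holds for the constants in $O(\cdot)$ and $\asymp$.

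The main difficulty is uniformity in $r$. It matters because online learning gains most when $l\gg m$. The optimum input on a ball lies on finitely many spheres [5]–[7], but their number grows with $A$, and in the plane the support changes structure infinitely often [8]. Our proof does not need to locate the spheres. For worst-case regret, the dependence on a convex set $K$ has a formula in intrinsic volumes [9]. We know of no such formula for $C(K)$.

Two ingredients are borrowed. Inequality (9) is a form of the backward-channel bound behind the Blahut–Arimoto algorithm [10]. The fact that spreading a scalar input increases information is a simple case of the entropic Kneser–Poulsen theorem [11].

## II. Online Learning with General Alphabets

We first reduce coding to geometry by a standard local normality argument. Let $\gamma_r=\mathcal N(0,rI_d)$. Unbounded sets have infinite capacity and closure does not change capacity, so compact sets suffice.

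**Theorem 2.** *For $0<P_e<1$, as $l,m\to\infty$ with $l/m\to r$,*

$$a(m,l,P_e)\to\Gamma:=\inf\{C(K):\gamma_r(K)\ge1-P_e\}.$$

*Proof:* For interior $\theta$, let $T_\theta$ be the indicator vector of the first $d$ letters, standardized to mean $0$ and covariance $I_d$. Put $\theta[x]\propto\theta\,e^{x\cdot T_\theta/\sqrt l}$. The likelihood ratio of $\theta[x]^l$ to $\theta^l$ is $e^{x\cdot Z_l-F_l(x)}$. Here $Z_l\Rightarrow Z$ with bounded exponential moments, and $F_l\to|x|^2/2$ locally uniformly with its derivatives.

For a prior $\nu$ on $x$ with mixture likelihood ratio $\Lambda_\nu$, the information in the test sequence is

$$I_l(\nu)=\int(x\cdot\nabla F_l-F_l)\,d\nu-E[\Lambda_\nu\ln\Lambda_\nu].$$

Suppose that $\theta$ converges in the interior and that the priors converge weakly in a fixed ball. By uniform integrability, $I_l$ then converges to the Gaussian channel information $I$. Compactness gives

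$$I_l(\nu)-I(\nu)\to0,\tag{3}$$

uniformly over priors on a fixed ball and over $\theta$ in a compact interior set.

Let $\check\theta$ be the type of the training sequence, and write the source as $\theta=\check\theta[X]$. By the CLT, $X\Rightarrow\gamma_r$ uniformly on $\Theta$.

For achievability, let $\gamma_r(K)\ge1-P_e$ and let $K'$ be the closed $\eta$-neighborhood of $K$. Its interior has measure greater than $1-P_e$. Use the minimax code for $\{\check\theta[x]:x\in K'\}$. By the redundancy-capacity theorem [12] and (3), $\limsup a\le C(K')$. Weak continuity of $I$ gives $C(K')\to C(K)$ as $\eta\to0$.

For the converse, let $a<a'<\Gamma$ and $\beta=\sup\{\gamma_r(K):C(K)\le a'\}$. A subsequential Kuratowski limit of a maximizing sequence has measure at least $\beta$ and capacity at most $a'$. Hence $\beta<1-P_e$.

Give $\theta$ the uniform prior on $\Theta$. By the Bernstein–von Mises theorem [13, Thm. 10.1], the posterior of $X$ tends to $\gamma_r$ in total variation, in probability. For any coder and fixed $t$, consider the $x\in B_t$ at which the redundancy is at most $a$. By (3), they form a set of capacity at most $a'$ for large $l$. The average success probability is thus at most $\beta+\gamma_r(B_t^c)+o(1)$, which is below $1-P_e$ for large $t$. ■

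## III. The Optimum Confidence Region

### A. Converse

**Theorem 3.** *For each $d\ge2$ there is $P_0>0$ such that the following holds for all $P_e\le P_0$, all $r>0$, and all compact $K$ with $\gamma_r(K)\ge1-P_e$.*

1. *If $d=2$, then $C(K)\ge C(B_A)$.*
2. *If $d\ge3$, put $\delta=Le^{-z^2/(2d-4)}$. If $K\supset B_{\delta\min(A,1)}$, and in particular if $K$ is convex, then $C(K)\ge C(B_A)$. In all cases,*
$$C(K)\ge C(B_A)-L\delta^2(1+A)^{-d}.$$

Together with Theorem 2, this gives (1) and (2).

Let $\phi_x$ be the density of $x+Z$, let $\phi=\phi_0$, and let $\varphi$ be the scalar normal density. We use two known facts. First, by [12],

$$C(K)=\min_p\max_{x\in K}D(\phi_x\|p).\tag{4}$$

Second, the optimum input $\mu$ on $B_A$ is unique, rotation invariant, and supported on finitely many spheres, possibly including the origin [7, Thm. 1]. With

$$C=C(B_A),\qquad q=\mu*\phi,\qquad i(x)=D(\phi_x\|q),$$

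we have $i\le C$ on $B_A$, with equality on the support.

We identify radial functions with their even profiles. Let $X\sim\mu$, $Y=X+Z$ and $\hat X(y)=E[X|Y=y]$. Differentiation gives

$$\nabla i(x)=x-E\hat X(x+Z),\qquad -A^2I_d\preceq\nabla^2i\preceq I_d .\tag{5}$$

The gradient vanishes at interior support points. If $w_A$ is the mass of the outer sphere, then

$$M:=E|X-\hat X(Y)|^2=E[X\cdot\nabla i(X)]=w_AA\,i'(A),\qquad M\le d.$$

We compare $K$ with $B_A$ along rays. Fix a small $c\le1/2$ and put $b=(1-c)A$. Let $\sigma$ be the uniform probability on directions $\omega$, and let $S_\omega=\{\rho\ge0:\rho\omega\in K\}$. Define the relative excess length and the weighted gap length by

$$u(\omega)=\min\left\{c,\frac{|S_\omega\cup[0,b]|}{A}-1\right\},\qquad g(\omega)=\int_{[0,b]\setminus S_\omega}\frac{\rho}{A^2}\left(\frac{1+\rho}{1+A}\right)^{d-2}d\rho .$$

**Proposition 4.** *There are $L_1\ge1$ and $0<c\le1/(2L_1)$, depending only on $d$, such that for every $A>0$ and every compact $K$ meeting $B_A$,*

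$$e^{C(K)-C}-1\ge M\int\left(u-L_1u^2-L_1g\right)d\sigma .$$

*Proof of Theorem 3:* Small $P_e$ means large $z$, and $P_e<1/2$ ensures that $K$ meets $B_A$. The radial density of $\gamma_r$ is proportional to

$$\hat\gamma(\rho)=(\rho/A)^{d-1}e^{z^2(1-\rho^2/A^2)/2}.$$

The hypothesis $\gamma_r(K)\ge\gamma_r(B_A)$ reads $\int(E_1-E_2)\,d\sigma\ge0$, where

$$E_1=\frac1A\left(\int_{S_\omega\cup[0,b]}\hat\gamma-\int_0^A\hat\gamma\right),\qquad E_2=\frac1A\int_{[0,b]\setminus S_\omega}\hat\gamma .$$

Put $J=z^2/4$. For large $z$ we have $(\ln\hat\gamma)'\le-J/A$ on $[A/2,\infty)$. Replacing $S_\omega\cup[0,b]$ by the interval $[0,(1+\tilde u)A]$ of equal length therefore gives

$$E_1\le\frac{1-e^{-J\tilde u}}{J}\le u-L_1u^2 .$$

For the last step take $J\ge\max(6L_1,2/c)$. If $\tilde u\le2/J$, then $u=\tilde u$, and we use $1-e^{-y}\le y-y^2/6$ for $y\le2$. Otherwise we use $1/J\le u/2\le u-L_1u^2$.

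Next, the ratio of the integrand of $E_2$ to that of $g$ is

$$\left(\frac{\rho(1+A)}{A(1+\rho)}\right)^{d-2}e^{z^2(1-\rho^2/A^2)/2}.$$

For $d=2$ this is at least $e^{cz^2/2}\ge L_1$ on $[0,b]$. Thus $E_2\ge L_1g$, and Proposition 4 proves part 1.

For $d\ge3$, put $A_*=\min(A,1)$. The fraction in parentheses is at least $\frac12\min(1,\rho/A_*)$. The ratio is therefore at least $(\delta/2)^{d-2}e^{(z^2-1)/2}$ on $[\delta A_*,A_*/z]$, and at least $(2z)^{2-d}e^{cz^2/2}$ on $[A_*/z,b]$. Both bounds exceed $L_1$ when $z$ and the constant in $\delta$ are large.

Only gaps in $[0,\delta A_*]$ remain. There are none if $K\supset B_{\delta A_*}$, and in general they contribute at most $L\delta^2(1+A)^{-d}$ to $g$. Proposition 4 gives both inequalities of part 2.

Finally, if $K$ is convex, separation by a half-space shows that $K\supset B_{\sqrt rQ^{-1}(P_e)}$. For small $P_e$ this ball contains $B_{A/2}$. ■

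To prove Proposition 4 for large $A$, we slice the channel into scalar channels. Write $X=\xi\Omega$, where $\xi$ is a symmetric scalar and $\Omega\sim\sigma$ is independent of it. Let $q_\omega$ be the density of $\xi\omega+Z$, and put

$$W(\rho)=E\ln\frac{q_\omega}{q}(\rho\omega+Z),\qquad n(\rho)=\frac{(1+|\rho|)^{d-1}}{A^d}.$$

The function $W$ is even and does not depend on $\omega$. The next lemma shows that it is insensitive to the fine structure of $\mu$.

**Lemma 5.** *There is $A_0$, depending only on $d$, such that for $A\ge A_0$:*

*(a) $M\ge1/L$, and $P(\rho\le\xi\le\rho+1)\le Ln(\rho)$ for all $\rho$.*

*(b) For $|\rho|\le2A$, we have $W-C\le\ln n+L$, $\ |W'|\le L$, and $|W''|\le L/(1+\rho^2)$.*

*(c) $W(\rho')\ge W(\rho)$ whenever $A/2\le\rho\le2A$ and $\rho'\ge\rho$.*

*Proof: Step 1: local mass.* The uniform input and the Gaussian entropy bound give $e^C\asymp A^d$. At a support point $x$,

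$$q(y)\ge\mu(x+B_2)(2\pi)^{-d/2}e^{-(|y-x|+2)^2/2},$$

so $C=i(x)\le L-\ln\mu(x+B_2)$. Every unit ball thus has mass at most $LA^{-d}$. This gives the bound on $\xi$ in (a). It also bounds both $q(y)$ and $\int e^{-|y-x|^2/4}d\mu(x)$ by $LA^{-d}$, for all $y$.

For $y\in B_A$, Jensen's inequality and $i(y)\le C$ give

$$(4\pi)^{-d/2}\int e^{-|y-x|^2/4}d\mu(x)=Eq(y+Z)\ge A^{-d}/L.$$

The bound on unit balls controls the tail of this integral, so $\mu(y+B_L)\ge A^{-d}/L$. Hence $q\asymp A^{-d}$ on $B_A$.

For $|y|\le A/2$, the posterior therefore gives mass at least $1/L$ to each of two balls a unit distance or more apart. Since $P(|Y|\le A/2)\ge1/L$, we get $M\ge1/L$.

The upper bound on $q$ gives $i\ge C-L$ everywhere. By (5), $i(A-1)\le C-i'(A)+\frac12$. So $i'(A)\le L$, and $w_AA=M/i'(A)\ge1/L$.

*Step 2: the posterior radius.* Put $k=(d-1)/2$, $\psi(\kappa)=\int e^{\kappa\omega_1}d\sigma$ and $h=\psi'/\psi$. We use the standard Bessel function facts that $h$ increases from $0$ to $1$, that $(\kappa h)'$ is bounded, and that

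$$\psi(\kappa)=\text{const}\cdot e^\kappa\kappa^{-k}\big(1+O(1/\kappa)\big).$$

The law of $|X|$ given $|Y|=s$ is

$$\pi_s(dx)\propto e^{-x^2/2}\psi(xs)P(|X|\in dx).$$

Let $\bar x(s)$ be its mean, and write $\hat s=\min(s,A)$. We claim that

$$\int e^{(x-\hat s)^2/4}d\pi_s\le L,\qquad (s-\hat s)\,|\bar x(s)-\hat s|\le L,\qquad|\bar x'(s)|\le L.\tag{6}$$

For $s\le A$, the first bound follows from Step 1 and the second is trivial.

For $s>A$, note that $\pi_A(\{A\})\asymp w_AA\ge1/L$. For $x\le A$ we also have

$$\partial_s\ln\frac{\psi(As)}{\psi(xs)}\ge(A-x)h(As)\ge\frac{A-x}{2}.$$

Hence $\pi_s(dx)\le Le^{-(s-A)(A-x)/2}\pi_A(dx)$, which gives the first two bounds. The third follows for all $s$ from the first, because $\bar x'(s)=\mathrm{Cov}_{\pi_s}(x,xh(xs))$ and $x\mapsto xh(xs)$ is $L$-Lipschitz.

*Step 3: expansion.* Take $\omega=e_1$ and $y=(t,Z_2,\dots,Z_d)$ with $t\ge0$. Put $N^2=Z_2^2+\dots+Z_d^2$ and $s=|y|$. Then

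$$\frac{q_\omega}{q}(y)=\int\frac{\cosh(xt)}{\psi(xs)}\,\pi_s(dx).$$

The integrand is $\asymp(1+xs)^ke^{-x(s-t)}$, and $s-t\le\min(N,N^2/s)$. Use (6) for an upper bound, and restrict to $|x-\hat s|\le L$ for a lower bound. This gives

$$\ln\frac{q_\omega}{q}(y)=k\ln\big((1+t)(1+\hat t)\big)+O(1+N^2).\tag{7}$$

Now let $\hat t$ be large and $N^4\le\hat t$, so that $s-t\le1/2$. Put

$$\beta=\frac{x-\hat t}{\hat t},\qquad \zeta=\hat t(s-t)=\frac{\hat tN^2}{2t}+O(N^4/\hat t^2).$$

The integrand equals a constant times

$$(\hat ts)^ke^{-\zeta}\left[1+(k-\zeta)\beta+O\Big(\big((1+\zeta^2)\beta^2+\hat t^{-2}\big)e^{|x-\hat t|}\Big)\right].$$

For $|\beta|\le1/2$, this is the expansion of $\psi$ followed by Taylor's formula for $(1+\beta)^ke^{-\beta\zeta}$. For $|\beta|>1/2$, the error term dominates both sides.

Integrate, replace $\bar x(s)$ by $\bar x(t)$ using (6), and take logarithms:

$$\ln\frac{q_\omega}{q}(y)=c_d+k\ln(t\hat t)-\frac{\hat tN^2}{2t}+\left(k-\frac{\hat tN^2}{2t}\right)\frac{\bar x(t)-\hat t}{\hat t}+O\left(\frac{1+N^{10}}{\hat t^2}\right).$$

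By (7), this also holds when $N^4>\hat t$, and for all $t\ge1$.

Average over $N$, using $EN^2=2k$. The term containing $\bar x$ vanishes for $t\le A$, and it is $O(A^{-2})$ for $t>A$ by (6). The average $V(t)$ therefore satisfies

$$V(t)=c_d+k\left(\ln(t\hat t)-\hat t/t\right)+O(\hat t^{-2}),\qquad t\ge1.\tag{8}$$

It is even, and bounded on $[-1,1]$ by (7).

Extend the main term of (8) smoothly across $[-1,1]$ to an even function $V_0$. Its derivative is continuous at $A$. For $t\ge1$ we have $k/t\le V_0'\le2k/t$ and $|V_0''|\le3k/t^2$ almost everywhere. Since $W=\varphi*V$, for $\rho\ge0$ and $j=0,1,2$,

$$W^{(j)}=\varphi*V_0^{(j)}+\varphi^{(j)}*(V-V_0)=\varphi*V_0^{(j)}+O\big((1+\hat\rho)^{-2}\big).$$

This proves (b). For large $A_0$ it also gives $W'>0$ on $[A/2,A^{3/2}]$. Beyond that interval, $W\ge\frac52k\ln A-L>W(2A)$. This proves (c). ■

*Proof of Proposition 4:* Let $p$ attain (4) for $K$. Let $\lambda$ be a probability measure, and $\nu$ a finite measure on $K$, both finitely supported. With $D(f\|f')=\int(f\ln(f/f')-f+f')$, we have

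$$e^{C(K)-C}\int p\,\frac{\lambda*\phi}{q}\ge1+\Phi(\nu),\qquad \Phi(\nu):=\int(i-C)\,d\nu-D(\nu*\phi\,\|\,\lambda*\phi).\tag{9}$$

To see this, integrate $\alpha\ge f+f\ln(\alpha/f)$ with $f=\nu*\phi$ and $\alpha=e^{C(K)-C}p\,(\lambda*\phi)/q$. Then use $\int\phi_x\ln(p/q)\ge i(x)-C(K)$ for $x\in K$.

If $\mu$ is written as an average of measures $\lambda$, the left side of (9) averages to $e^{C(K)-C}$. It remains to choose a good $\nu$ for each $\lambda$. None of the constants $L$ below depends on $c\le1/2$, so $c$ can be chosen last.

**Case $A\le A_0$.** For $|y|\le1$, the posterior density with respect to $\mu$ is bounded below. Hence $M\ge E|X|^2/L$. Also $E|X|^2\ge2C\ge A^2/L$, so $M\ge A^2/L$ and $i'(A)\ge A/L$. By (5), for small $c$ no support radius lies in $[b,A)$.

Decompose $\mu$ into point masses. For a unit mass $\lambda$ at $x$ and a unit mass $\nu$ at $x'\in K$,

$$\Phi=i(x')-C-\tfrac12|x'-x|^2 .$$

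For $0\le\rho\le b$, let $D_\rho\le2A$ be the distance from $\rho\omega$ to $K$. The set $[0,b]\setminus S_\omega$ contains an interval of length $D_\rho/4$, which can be taken to end at $b$ when $\rho=b$. Thus

$$D_\rho^2\le LA^2g(\omega),\qquad AD_b\le LA^2g(\omega).$$

For an interior support point $x=\rho\omega$, take $x'$ nearest to $x$. Then $\Phi\ge-LA^2g$ by (5).

For $x=A\omega$, (5) shows that $\Phi$ is $2A$-Lipschitz in $x'$ and increases along the ray. At $(1+u)A\omega$ it is at least $Ai'(A)u-LA^2u^2$. If $u>-c$, then $K$ contains a point at least that far along the ray. If $u=-c$, take $x'$ nearest to $b\omega$, at a further cost of at most $2AD_b$.

Averaging over $\mu$ and using $A^2\le LM$ proves this case.

**Case $A>A_0$.** Let $\lambda$ be the law of $\xi\omega$. Identify the line through $\omega$ with $\mathbb R$, and let $S$ be its intersection with $K$. For $\nu$ on this line and $f=\nu*\varphi$, the definition of $W$ gives

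$$\Phi(\nu)=-\int f\ln f+\int\left(W-C+1-\tfrac12\ln2\pi e\right)d\nu-1 .\tag{10}$$

For a probability measure this is $I(\nu)+\int W\,d\nu-C$, where $I$ is now the scalar information. We move $\lambda$ onto $S$ in three steps.

We need two derivative formulas, of the kind studied in [14]. Let $X_t$ be a function of $\xi$ that is affine in $t$. Let $X_t'$ be the same function of an independent posterior sample $\xi'$ given $X_t+Z$, where $Z$ is scalar. Put $\Delta=X_t-X_t'$ and $Z'=Z+\Delta$. Then $(\xi,Z)$ and $(\xi',Z')$ are exchangeable, so $Z'$ is standard normal. Differentiating $I=-E\ln\sum_{\xi'}\lambda(\xi')e^{-Z\Delta-\Delta^2/2}$ gives

$$\dot I=E[Z'\dot\Delta]=\tfrac12E[\Delta\dot\Delta],\qquad \ddot I=E\dot\Delta^2-E\,\mathrm{Var}(Z'\dot\Delta\mid\xi,Z)\ge-E[Z'^2\dot\Delta^2].\tag{11}$$

*Step 1: dilate.* Put $u_\pm=u(\pm\omega)$ and $\kappa=\max|u_\pm|\le1/2$. For $0\le t\le1$, let $X_t=(1+tu_\pm)\xi$ on $\{\pm\xi\ge0\}$. Then $|\dot\Delta|\le2\kappa|Z'-Z|$, so $\ddot I\ge-48\kappa^2$. Lemma 5(b) gives $E[W''(X_t)\dot X_t^2]\ge-L\kappa^2$.

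At $t=0$ we have $\Phi=0$, and the divergence in (9) has zero derivative. Hence $\dot\Phi=E[i'(\xi)\dot X_0]=M(u_++u_-)/2$ there. At $t=1$, therefore,

$$\Phi\ge\tfrac12M(u_++u_-)-L(u_+^2+u_-^2).\tag{12}$$

*Step 2: jump the outer gaps.* Let $S^+=S\cup[-b,b]$. Send each mass point $x\ge0$ to the least $\rho$ with $|S^+\cap[0,\rho]|\ge x$. This $\rho$ exists by the definition of $u$, and it lies in $S^+$. Treat $x<0$ symmetrically.

The displacement is a nondecreasing function of $x$. Along the linear interpolation we thus have $\Delta\dot\Delta\ge0$, and $I$ does not decrease by (11). Only points with $|x|>b$ move, and they move outward. By Lemma 5(c), $\int W\,d\nu$ does not decrease either.

The resulting measure $\nu_1$ still satisfies (12). By Lemma 5(a), it also satisfies $\nu_1([\rho,\rho+1])\le Ln(\rho)$.

*Step 3: vacate the inner gaps.* Consider the components $G$ of $[-b,b]\setminus S$ that carry mass.

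First take those with $|G|<1$. If both endpoints lie in $S$, split the mass between them, preserving its mean. Otherwise $G$ contains $b$ or $-b$, and we move its mass to the other endpoint. Call the result $\nu_2$, and put $f_2=\nu_2*\varphi$. It obeys the same local mass bound. By (10) and nonnegativity of relative entropy,

$$\Phi(\nu_2)-\Phi(\nu_1)\ge\int U\,d(\nu_2-\nu_1),\qquad U=W-\varphi*\ln f_2 .$$

Under the prior $\nu_2$, both $((\ln f_2)')^2$ and $|(\ln f_2)''+1|$ at $y$ are at most the posterior second moment about $y$. By Jensen's inequality and the local mass bound,

$$E[(X-y)^2|y]\le4\ln E\big[e^{(X-y)^2/4}\big|y\big]\le4\ln\frac{Ln(y)}{f_2(y)}.$$

Let $\alpha=\nu_1(G)$ and $x\in\bar G$. Since $f_2(y)\ge\alpha\varphi(|y-x|+1)$, Lemma 5(b) gives

$$\alpha\big(|U'(x)|+|U''(x)|\big)\le L\alpha\ln\frac{Ln(x)}{\alpha}\le Ln(x).$$

A split therefore costs at most $Ln(x)|G|^2$, and a move near $\pm b$ costs at most $Ln(x)|G|$.

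Next, cut each component with $|G|\ge1$ into pieces of length between $1$ and $2$, and delete their mass. Use (10), subadditivity of $-f\ln f$, and Lemma 5(b). A piece of mass $\alpha$ near $x$ then costs at most $\alpha\ln(Ln(x)/\alpha)\le Ln(x)$.

The final measure lies on $S$. Every interval $G$ satisfies $|G|^2\le4\int_G|\rho|\,d\rho$, so the total cost of Step 3 is at most

$$LA^{-d}\int_{[-b,b]\setminus S}|\rho|(1+|\rho|)^{d-2}d\rho\le L\big(g(\omega)+g(-\omega)\big).$$

Subtract this from (12), average (9) over $\omega$, and use $M\ge1/L$. ■

### B. Coding

To attain $C(B_A)$, code the test sequence with the mixture $\int\check\theta[x]^l\,d\mu(x)$. By the argument for (3), its redundancy at $\check\theta[x]$ tends to $i(x)$ locally uniformly. Theorem 3 shows that this coder is asymptotically optimum for ternary sources when $P_e\le P_0$.

For $d\ge3$, the correction in (2) cannot be removed. A coder can gain by giving up the sources closest to the training type.

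**Proposition 6.** *Let $d\ge3$. There is an interval of amplitudes $A$, each with a constant $c_A>0$, such that for $r=A^2/z^2$ and all small $P_e$,*

$$\Gamma\le C(B_A)-c_Ae^{-z^2/(d-2)}.$$

*Proof:* By [7, Thms. 2 and 4], a single sphere is optimum exactly when $A$ is at most a threshold $\bar A$, and $i(0)=i(\bar A)$ at the threshold. There (5) gives

$$i'(\rho)/\rho=1-E\big[\bar A\,h(\bar AR)/R\big],$$

where $R^2$ is noncentral chi-square with $d+2$ degrees of freedom and noncentrality $\rho^2$. Since $h(\kappa)/\kappa$ strictly decreases, $i$ is strictly convex in $\rho^2$. Thus $i''(0)<0$, $i'(\bar A)>0$, and $i<C$ in between.

By uniqueness, $\mu$ is weakly continuous in $A$, so $i$ varies continuously in $C^2$ on compact sets. For $A$ slightly above $\bar A$, it follows that $i$ attains $C$ in $B_A$ only at the origin and on the outer sphere. The origin has mass $w_0>0$, and $i''(0)<0$. Fix such an $A$. Constants may now depend on it.

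The output densities of the origin and the sphere are linearly independent. Hence there is a bounded radial $v$ such that $U=v*\phi$ has $U(0)=-1$ and $U(A)=0$. For $p\propto qe^{sv}$,

$$D(\phi_x\|p)=i(x)-sU(x)-sw_0+O(s^2).$$

Let $K=\{\eta\le|x|\le A'\}$, with $\eta$ and $A'-A>0$ small, and put $s=c_1\eta^2$. Near the outer sphere, $U\ge-w_0/2$ and $i\le C+L(A'-A)$. Elsewhere in $K$ we have $i\le C-\eta^2/L$, which absorbs $-sU$ if $c_1$ is small. By (4),

$$C(K)\le C-\tfrac12c_1w_0\eta^2+L(A'-A)+O(\eta^4).$$

Take $\eta^{d-2}=c_2e^{-z^2/2}$. Then $\int_0^\eta\hat\gamma\le Lc_2\eta^2$. Since $z^2\eta^2\to0$, the choice $A'-A=2Lc_2\eta^2$ gives $\gamma_r(K)\ge1-P_e$ for large $z$. For small $c_2$ we obtain $C(K)\le C-\frac14c_1w_0\eta^2$. ■

## IV. Conclusion

For ternary sources and small $P_e$, the limiting PAC redundancy is the capacity of a disc of radius $\sqrt{2(l/m)\ln(1/P_e)}$, whatever the ratio $l/m$. For larger alphabets, the ellipsoid is the best convex region at every ratio. The largest gain available from any other region, over all ratios, has exact order $e^{-z^2/(d-2)}$.

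The two cases differ because a central hole of radius $\eta$ can save capacity of order $\eta^2$, while it costs probability of order $\eta^d$.

We have not computed $P_0$, nor identified the exact optimum region when a hole helps. Achievability in the Poisson regime, where some letter probabilities are of order $1/m$, is also not covered.
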